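# Hidden-state inference in large Gaussian Langevin networks: A short proof of the error formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear stochastic dynamics on a large network in which some nodes are observed and the trajectories of the others have to be inferred. For Gaussian couplings of any degree of symmetry, isotropic noise and stable hidden dynamics, Bravi, Opper and Sollich obtained an algebraic equation for the stationary posterior covariance. Away from equilibrium their derivation rests on an annealed approximation. We prove the equation in this whole setting, with convergence in probability of the power spectrum, the time correlations and the inference error. The equation follows from three Gaussian integrations by parts. Written suitably it is monotone, and this both selects the physical root and controls the small singular values. No limit theorem of random matrix theory is needed.

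## I. Introduction

When only part of a dynamical network can be recorded, one would like to know how accurately the rest can be reconstructed. For linear dynamics with Gaussian noise the optimal reconstruction is classical [1, 2], but its error depends on every coupling in the network. If the couplings are random and the network is large, one expects only a few macroscopic parameters to matter.

Bravi, Opper and Sollich [3] made this quantitative. Their main result, Eq. (4) below, determines the stationary posterior covariance for Gaussian couplings of arbitrary symmetry. They treat symmetric couplings through Riccati equations and free probability. For asymmetric couplings they evaluate a path integral in the annealed approximation, and for general symmetry they report the outcome without the calculation. Bravi and Sollich reached the same equation by an extended Plefka expansion and studied its critical behaviour [4, 5].

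We know of no earlier rigorous proof for general symmetry. One could approach it through the Dyson equation for block random matrices [6, 7], together with the least singular value bound of O'Rourke and Renfrew [8]. Both are substantial theories, and our aim is to show that neither is required.

We work at one frequency at a time, where the posterior covariance is the inverse of an explicit positive matrix. We average it using integration by parts and the Poincaré inequality, a method developed systematically by Pastur [9]. The scalar relations that result are a form of those found by the Plefka expansion in [5]. Two further ideas are borrowed. Continuity in a regularization parameter is standard in work on local laws, and the exclusion of eigenvalues by accurate estimates of averaged resolvents is familiar from Haagerup and Thorbjørnsen [10]. What keeps the proof short is that the limiting equation is monotone. Comparing just two regularizations, $1/N$ and $2/N$, then gives all the control of small singular values that we need.

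Section II defines the model and expresses the posterior covariance as a Fourier integral. Section III states and proves the result, and Section IV discusses its scope. For completeness, the appendices prove two known background facts: the Fourier formula and the stability threshold.

## II. Model and posterior power spectrum

The network has $N$ hidden (bulk) variables $x^{\rm b}$ and $N^{\rm s}$ observed variables $x^{\rm s}$, evolving by

$$
\begin{aligned}
\partial_t x^{\rm b}&=K^{\rm bb}x^{\rm b}+K^{\rm bs}x^{\rm s}+\xi^{\rm b},\qquad K^{\rm bb}=-\lambda+J,\\
\partial_t x^{\rm s}&=K^{\rm sb}x^{\rm b}+K^{\rm ss}x^{\rm s}+\xi^{\rm s}.
\end{aligned}
\tag{1}
$$

The components of $\xi^{\rm b}$ and $\xi^{\rm s}$ are independent Gaussian white noises of intensities $\sigma_{\rm b}^2>0$ and $\sigma_{\rm s}^2>0$. The matrices $K^{\rm bs}$ and $K^{\rm ss}$ are arbitrary. The entries of $K^{\rm sb}$ are independent centred Gaussians of variance $k^2/N$. Independently of these,

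$$
J=\frac{j}{\sqrt N}\,(Z\cos\theta+Z^T\sin\theta),\qquad \sin2\theta=\eta\in[-1,1],
$$

where $Z$ has independent standard Gaussian entries. With $\langle\cdot\rangle$ denoting the average over the couplings, this means

$$
\langle J_{ab}J_{cd}\rangle=\frac{j^2}{N}\,(\delta_{ac}\delta_{bd}+\eta\,\delta_{ad}\delta_{bc}).
\tag{2}
$$

The convention for the diagonal of $J$ is immaterial (Section IV). We put $\sigma=k\sigma_{\rm b}/\sigma_{\rm s}$, and we write $\operatorname{tr}=N^{-1}\operatorname{Tr}$ for square matrices of any size. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_2$.

Suppose that the bulk is stable, meaning that all eigenvalues of $K^{\rm bb}$ have negative real part. The stationary posterior covariance $\mathbf C(t-t')$ is the covariance of $x^{\rm b}(t)$ and $x^{\rm b}(t')$ given $x^{\rm s}$ on $[-T,T]$, in the limit $T\to\infty$. It is given by Wiener's smoothing formula (Appendix A):

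$$
\mathbf C(t)=\sigma_{\rm b}^2\int\frac{d\omega}{2\pi}\,e^{i\omega t}\,G_0(\omega),\qquad G_0=(B^*B+L^TL)^{-1},
\tag{3}
$$

where

$$
B=\zeta-J,\qquad \zeta=\lambda+i\omega,\qquad L=(\sigma_{\rm b}/\sigma_{\rm s})K^{\rm sb}.
$$

The entries of $L$ have variance $\sigma^2/N$. We study the correlation function $C_N(t)=\operatorname{tr}\mathbf C(t)$ and its power spectrum $\tilde C_N(i\omega)=\sigma_{\rm b}^2\operatorname{tr}G_0(\omega)$. The inference error is $C_N(0)$.

## III. Thermodynamic limit by integration by parts

With $c=\tilde C(z)/\sigma_{\rm b}^2$, the equation of [3] for the Laplace-transformed posterior covariance reads

$$
z^2=\left[-\frac1c+\frac{\alpha\sigma^2}{1+\sigma^2c}+\frac{j^2}{1+j^2c}+\frac{\lambda^2}{\big(1+(1+\eta)j^2c\big)^2}\right]\big(1+(1-\eta)j^2c\big)^2 .
\tag{4}
$$

**Theorem.** *In the model of Section II, fix $j,k\ge0$, $\eta\in[-1,1]$ and $\lambda>(1+\eta)j$. Let $N\to\infty$ with $\alpha_N=N^{\rm s}/N\to\alpha\in[0,\infty)$.*

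*(a) For $z=i\omega$ with $\omega$ real, Eq. (4) has exactly one positive root $c(\omega)$.*

*(b) The bulk is stable with probability tending to one, and $\tilde C_N(i\omega)\to\sigma_{\rm b}^2c(\omega)$ in probability, both for each $\omega$ and in $L^1(\mathbb R,d\omega)$. Consequently*

$$
C_N(t)\longrightarrow C(t)=\sigma_{\rm b}^2\int\frac{d\omega}{2\pi}\,e^{i\omega t}c(\omega)
$$

*uniformly in $t$, in probability. In particular, the inference error tends to $C(0)$.*

*(c) The two-sided Laplace transform $\tilde C(z)$ of $C(t)$ converges in a strip around the imaginary axis and satisfies (4) there, with denominators cleared.*

We use three standard facts about a vector $\gamma$ of independent standard Gaussians and a Lipschitz function $f$:

- integration by parts, $\langle\gamma_af\rangle=\langle\partial_af\rangle$;
- the Poincaré inequality, $\operatorname{Var}f\le\langle|\nabla f|^2\rangle$;
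- the bound $\langle\|Z\|\rangle\le2\sqrt N$ for an $N\times N$ matrix of such variables [11].

Since $\|J\|\le j\sqrt{2/N}\,\|Z\|$, the last two give $\langle\|J\|\rangle\le3j$, and $\|J\|\le3j$ with probability tending to one.

### A. Monotone form of the equation

For $z=i\omega$ and $c>0$, the identity $1/c-j^2/(1+j^2c)=1/[c(1+j^2c)]$ turns (4) into $F(c)=1$, where

$$
F(x)=x(1+j^2x)\left[\frac{\alpha\sigma^2}{1+\sigma^2x}+\frac{\lambda^2}{(1+(1+\eta)j^2x)^2}+\frac{\omega^2}{(1+(1-\eta)j^2x)^2}\right].
\tag{5}
$$

All three terms of $F$ vanish at $x=0$ and are nondecreasing for $x\ge0$. This is clear for the first. For the other two, take $\nu=1\pm\eta\in[0,2]$ in

$$
\frac{d}{dx}\,\frac{x(1+j^2x)}{(1+\nu j^2x)^2}=\frac{1+(2-\nu)j^2x}{(1+\nu j^2x)^3}.
$$

As $x\to\infty$, the $\lambda^2$ term tends to $\lambda^2/[(1+\eta)j]^2\in(1,\infty]$. Fix $R>1$ at which this term exceeds one. Then, whatever the values of $\omega$ and $\alpha$,

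$$
F(R)\ge1+\kappa,\qquad F'\ge\kappa\ \text{ on }[0,R],
\tag{6}
$$

for a fixed $\kappa>0$. Since $F$ is strictly increasing, this proves (a). It also gives $c(\omega)<R$, and the last term of (5) then yields

$$
c(\omega)\le(1+2j^2R)^2/\omega^2.
\tag{7}
$$

We write $F_N$ for $F$ with $\alpha_N$ in place of $\alpha$. It too satisfies (6).

### B. Disorder average

For $1/N\le\epsilon\le1$ let $G=(B^*B+L^TL+\epsilon)^{-1}$, and define

$$
g=\langle\operatorname{tr}G\rangle,\quad h=\langle\operatorname{tr}BG\rangle,\quad q=\langle\operatorname{tr}BGB^*\rangle,\quad s=\langle\operatorname{tr}LGL^T\rangle,\quad m=\langle\operatorname{tr}G^2\rangle .
$$

By the definition of $G$, we have $q+s+\epsilon g=1$ and $m\le Ng$.

Fix $\Omega\ge6j+1$ and let $|\omega|\le\Omega$. We show that, **whenever $g\le R$**,

$$
F_N(g)+\epsilon g(1+j^2g)=1+O(\delta),\qquad \delta=\frac{1+\sqrt m}{N}=O(N^{-1/2}).
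\tag{8}
$$

Here and in Section III C, the implied constants are uniform in $N$, $\epsilon$ and $|\omega|\le\Omega$. They are also uniform for $\lambda$ in compact subsets of $((1+\eta)j,\infty)$.

#### 1. Three identities

Suppose that a matrix function $\Phi(J)$ has differential $d\Phi=U\,dJ^T\,V+U'\,dJ\,V'$. By (2), integration by parts replaces $J_{ab}$ by $(j^2/N)(\partial_{ab}+\eta\,\partial_{ba})$, where $\partial_{ab}=\partial/\partial J_{ab}$. Applied to $\sum_{ab}J_{ab}\Phi_{ba}$, this gives

$$
\langle\operatorname{tr}J\Phi\rangle=j^2\big\langle\operatorname{tr}U\operatorname{tr}V+\eta\operatorname{tr}U'\operatorname{tr}V'\big\rangle+\frac{j^2}{N}\big\langle\operatorname{tr}(U'V'^{\,T}+\eta\,UV^T)\big\rangle .
\tag{9}
$$

The same rule holds for $L$, with $\sigma$ in place of $j$ and without the $\eta$ terms. We apply it to $\Phi=G$ and $\Phi=GB^*$, varying $J$, and to $\Phi=GL^T$, varying $L$:

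$$
\begin{aligned}
dG&=G\,dJ^T\,(BG)+(GB^*)\,dJ\,G,\\
d(GB^*)&=G\,dJ^T\,(BGB^*-1)+(GB^*)\,dJ\,(GB^*),\\
d(GL^T)&=G\,dL^T\,(1-LGL^T)-(GL^T)\,dL\,(GL^T).
\end{aligned}
$$

All the factors are bounded because $\epsilon>0$. We check in subsection 2 that dropping the last term of (9), and factorizing the averaged products of traces, costs $O(\delta)$. Using $J=\zeta-B$ on the left, we obtain

$$
\zeta g-h=j^2g\,(h+\eta\bar h)+O(\delta),
\tag{10}
$$

$$
\zeta\bar h-q=j^2\big[g(q-1)+\eta\bar h^2\big]+O(\delta),
\tag{11}
$$

$$
s=\sigma^2g\,(\alpha_N-s)+O(\delta).
\tag{12}
$$

The real and imaginary parts of (10) give $h=gu+O(\delta)$, where

$$
u=\frac{\lambda}{1+(1+\eta)j^2g}+\frac{i\omega}{1+(1-\eta)j^2g}
$$

satisfies $\zeta-\eta j^2g\bar u=(1+j^2g)u$. Now rewrite (11) as

$$
\bar h\,(\zeta-\eta j^2\bar h)+(1+j^2g)(1-q)=1+O(\delta).
$$

The first term is $g(1+j^2g)|u|^2+O(\delta)$. In the second, (12) gives

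$$
1-q=s+\epsilon g=\frac{\alpha_N\sigma^2g}{1+\sigma^2g}+\epsilon g+O(\delta).
$$

Substituting these two expressions gives (8).

#### 2. Size of the corrections

Stack $B$ and $L$ into $X=\binom BL$, and put $Y=GX^*$ and $P=1-XGX^*$. Then $0\le P\le1$ and $YY^*=G-\epsilon G^2\le G\le N$. In particular,

$$
\langle\|G\|_2^2\rangle=Nm,\qquad\langle\|Y\|_2^2\rangle\le Ng,\qquad\|Y\|\le\sqrt N .
$$

The dropped terms of (9) obey $N^{-1}|\operatorname{tr}UV^T|\le N^{-2}\|U\|_2\|V\|_2$. In each pair at most one factor is $G$. Every other factor is, up to sign, a block of $Y$ or $Y^*$ or an $N\times N$ block of $P$, so its mean squared Frobenius norm is $O(N)$. By Cauchy–Schwarz, these terms average to $O(\delta)$.

For the factorization we need variances. When $J$ and $L$ vary together,

$$
\begin{aligned}
dG&=-G\,dX^*\,Y^*-Y\,dX\,G,\\
dY&=G\,dX^*\,P-Y\,dX\,Y,\\
dP&=-P\,dX\,Y-Y^*dX^*\,P .
\end{aligned}
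$$

Up to sign, conjugation and additive constants, our traces have the form $\operatorname{tr}G$, $\operatorname{tr}YE$ or $\operatorname{tr}PE$, where $E$ selects a block and $\|E\|\le1$. Their gradients with respect to $X$ have norms at most

$$
\tfrac2N\|Y\|\,\|G\|_2,\qquad\tfrac2N\|G\|_2,\qquad\tfrac2N\|Y\|_2,
$$

respectively. The middle bound uses $\|YEY\|_2^2\le\|Y^*Y\|_2\|YY^*\|_2\le\|G\|_2^2$.

The matrix $X$ is an $O(N^{-1/2})$-Lipschitz function of independent standard Gaussians. The Poincaré inequality therefore gives

$$
\begin{gathered}
\operatorname{Var}\operatorname{tr}G=O(m/N),\qquad\operatorname{Var}\operatorname{tr}BG=O(m/N^2),\\
\operatorname{Var}\operatorname{tr}BGB^*+\operatorname{Var}\operatorname{tr}LGL^T=O(1/N^2).
\end{gathered}
\tag{13}
$$

Since $m\le NR$, the first variance is $O(1)$. The others are $O(\delta^2)$. In our three uses of (9), $\operatorname{tr}G$ never multiplies itself, so every covariance that occurs is $O(\delta)$. This completes the proof of (8).

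### C. Removing the regularization

First, the condition $g\le R$ always holds for large $N$. Indeed, $g$ is continuous in $\epsilon$, and $g\le1<R$ at $\epsilon=1$. If $g$ reached $R$ for some $\epsilon\in[1/N,1]$, then (8) would give $F_N(R)\le1+O(N^{-1/2})$, contradicting (6).

From now on $G$, $g$ and $m$ refer to $\epsilon=1/N$, and $g'$ is the value of $g$ at $\epsilon=2/N$. Because $\operatorname{tr}G^2$ decreases with $\epsilon$, Eq. (8) shows that $F_N(g)$ and $F_N(g')$ are both $1+O((1+\sqrt m)/N)$. On the other hand, each eigenvalue $x\ge0$ of $X^*X$ satisfies

$$
\frac1{x+\epsilon}-\frac1{x+2\epsilon}\ge\frac{\epsilon}{2(x+\epsilon)^2}.
$$

Together with $F_N'\ge\kappa$, this yields

$$
\frac m{2N}\le g-g'=O\!\left(\frac{1+\sqrt m}{N}\right),\qquad\text{and hence}\qquad m=O(1).
\tag{14}
$$

Now (13) gives $\operatorname{Var}\operatorname{tr}G=O(1/N)$, while (6) and (8) give $g\to c(\omega)$. Thus

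$$
\sup_{|\omega|\le\Omega}\big\langle|\operatorname{tr}G-c(\omega)|\big\rangle\longrightarrow0 .
\tag{15}
$$

The bound (14) also lets us replace $G$ by $G_0$ at all frequencies at once. The function

$$
r(\omega)=\|G\|^{-1/2}=\min_{|v|=1}\sqrt{|Xv|^2+\epsilon}
$$

is 1-Lipschitz. Suppose that $r\le\rho\le1$ somewhere in $[-\Omega,\Omega]$. Then $\operatorname{Tr}G^2\ge(2\rho)^{-4}$ on a subinterval of length $\rho$. By (14), the integral $\int_{-\Omega}^{\Omega}\operatorname{Tr}G^2\,d\omega$ has mean $O(N)$, so Markov's inequality gives

$$
\Pr\Big(\min_{|\omega|\le\Omega}r(\omega)\le\rho\Big)=O(N\rho^3).
\tag{16}
$$

Take $\rho=N^{-2/5}$. With probability tending to one, $\epsilon\|G\|\le N^{-1/5}$ throughout $[-\Omega,\Omega]$. On this event $G_0=G(1-\epsilon G)^{-1}$ exists and

$$
G\le G_0\le(1-N^{-1/5})^{-1}G .
$$

By (15), it follows that $\operatorname{tr}G_0\to c$ in probability, both pointwise and in $L^1[-\Omega,\Omega]$.

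For $|\omega|>\Omega$ and $\|J\|\le3j$ we have $|Bv|\ge|\omega||v|/2$, and so $\operatorname{tr}G_0\le4/\omega^2$. By this and (7), these frequencies contribute at most a constant times $1/\Omega$ to $\int|\operatorname{tr}G_0-c|\,d\omega$, with the constant independent of $\Omega$. Since $\Omega$ can be arbitrarily large, we obtain convergence in $L^1(\mathbb R)$.

Stability of the bulk is known [8, Theorem 2.2], and Appendix B rederives it from (16). Equation (3) now gives (b).

### D. Posterior covariance in Laplace space

Since $F'>0$, the implicit function theorem shows that $c(\omega)$ is analytic near every real $\omega$. It is also analytic at infinity. To see this, write $F=F^{(0)}+\omega^2F^{(1)}$, where $F^{(1)}(x)=x+O(x^2)$. The equation

$$
F^{(1)}(x)=\omega^{-2}\big(1-F^{(0)}(x)\big)
$$

has the simple root $x=0$ at $\omega^{-2}=0$, and by (7) the branch through this root is $c$.

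By compactness, $c$ therefore extends analytically to a strip around the real axis, where it is $O((1+|\omega|)^{-2})$. Shifting the contour in the definition of $C(t)$ shows that $C$ decays exponentially. Fourier inversion and the identity theorem then show that $\tilde C(z)=\sigma_{\rm b}^2c(-iz)$, and that (4) holds, in a strip around the imaginary axis. This proves (c) and completes the proof of the theorem. ∎

## IV. Discussion and conclusions

The argument covers non-interacting hidden nodes, symmetric couplings and non-equilibrium couplings together. The symmetry parameter enters through the integration rule (9), and the condition $\lambda>(1+\eta)j$ ensures that the increasing function $F$ reaches one.

The limiting equilibrium spectra of [3] follow as well. If $\eta=1$ or $j=0$, then $G_0=(\omega^2+M)^{-1}$ with $M=(\lambda-J)^2+L^TL$, and (3) gives $\mathbf C(t)=\frac12\sigma_{\rm b}^2M^{-1/2}e^{-M^{1/2}|t|}$. Part (b) says that the Stieltjes transform of the spectrum of $M$ converges on the negative axis. No mass escapes, because $\omega^2c(\omega)\to1$ as $\omega\to\infty$. Hence the eigenvalue distribution of $M$ converges weakly in probability. Its limiting Green's function satisfies $\mathcal G(-\omega^2)=-c(\omega)$, so by analytic continuation $\mathcal G=\mathcal G(w)$ solves

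$$
w=\frac1{\mathcal G}+\frac{\alpha\sigma^2}{1-\sigma^2\mathcal G}+\frac{j^2}{1-j^2\mathcal G}+\frac{\lambda^2}{(1-2j^2\mathcal G)^2}.
$$

This is the equation obtained in [3] by free addition.

One may also set the diagonal of $J$ to zero, or give its Gaussian entries any other variance $O(1/N)$. With probability tending to one, this changes $X$ by $O(\sqrt{\ln N/N})$ in norm, while Section III C bounds the least singular value of $X$ below by $\frac12N^{-2/5}$ at all frequencies. So $\operatorname{tr}G_0$ changes by a factor $1+o(1)$, uniformly in $\omega$. Stability persists by the margin found in Appendix B.

Our result is convergence in probability, which is the self-averaging asserted in [3]. It cannot be replaced throughout by convergence of means. For example, with $N^{\rm s}=0$, $\eta=1$ and $j>0$, rare eigenvalues of $J$ near $\lambda$ make $\langle\operatorname{tr}G_0(0)\rangle$ infinite for every $N$. Part (c) concerns the transform of the limiting correlation function, and we make no claim about the slowest relaxation time at finite $N$. Gaussianity is used in (9) and (13), so non-Gaussian or sparse couplings would need further arguments.

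## Appendix A: Wiener smoother

We derive (3) for fixed couplings with $K^{\rm bb}$ stable. Start (1) at time $-T$ with $x^{\rm s}=0$ and with $x^{\rm b}$ drawn from the stationary law of the isolated bulk. Let $v$ solve $\partial_tv=K^{\rm bb}v+K^{\rm bs}x^{\rm s}$ with $v(-T)=0$, and set

$$
y=x^{\rm b}-v,\qquad w=\partial_tx^{\rm s}-K^{\rm ss}x^{\rm s}-K^{\rm sb}v,
$$

where $w$ is understood through its time integrals. Then

$$
\partial_ty=K^{\rm bb}y+\xi^{\rm b},\qquad w=K^{\rm sb}y+\xi^{\rm s}.
$$

The path $x^{\rm s}$ determines $v$ and $w$. Conversely, $w$ determines $(v,x^{\rm s})$ through a linear differential equation. The posterior covariance of $x^{\rm b}$ is therefore that of the stationary process $y$ given $w$ on $[-T,T]$. By $L^2$ martingale convergence, it tends to the covariance of $y$ given $w$ on the whole line.

In the spectral representation, write $\hat\xi^{\rm b}=\sigma_{\rm b}n_1$ and $\hat\xi^{\rm s}=\sigma_{\rm s}n_2$, where $n_1,n_2$ are independent unit white noises. Then $\hat y=\sigma_{\rm b}B^{-1}n_1$ and $\hat w=\sigma_{\rm s}(LB^{-1}n_1+n_2)$, so that

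$$
\hat y=\frac{\sigma_{\rm b}}{\sigma_{\rm s}}\,G_0L^T\hat w+\hat e,\qquad\hat e=\sigma_{\rm b}G_0\,(B^*n_1-L^Tn_2).
$$

The filters in this decomposition are square integrable, and the first term is a function of $w$. The cross-spectrum of $e$ and $w$ is

$$
\sigma_{\rm b}\sigma_{\rm s}\,G_0\big(B^*(LB^{-1})^*-L^T\big)=0.
$$

The jointly Gaussian processes $e$ and $w$ are thus independent, and $e$ is the posterior error. Its spectral density is $\sigma_{\rm b}^2G_0(B^*B+L^TL)G_0=\sigma_{\rm b}^2G_0$, which proves (3).

This agrees with the description in [3], where the error is an Ornstein–Uhlenbeck process with drift $K^{\rm bb}-\sigma_{\rm b}^2A$. The symmetric matrix $A$ there solves $\sigma_{\rm b}^2A^2-AK^{\rm bb}-(K^{\rm bb})^TA=L^TL/\sigma_{\rm b}^2$. This Riccati equation says precisely that

$$
(B+\sigma_{\rm b}^2A)^*(B+\sigma_{\rm b}^2A)=B^*B+L^TL,
$$

so that process also has spectral density $\sigma_{\rm b}^2G_0$.

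## Appendix B: Stability of the bulk

Let $f_\lambda$ be the operator-norm distance from $J$ to the set of complex matrices having an eigenvalue of real part at least $\lambda$. The bulk is stable exactly when $f_\lambda>0$. The function $f_\lambda$ is 1-Lipschitz in $\lambda$ and in $J$. Hence $\langle f_\lambda\rangle$ is continuous in $\lambda$, and $\operatorname{Var}f_\lambda=O(1/N)$.

Let $\lambda$ range over an interval $[\lambda_0,\Lambda]$ with $\lambda_0>(1+\eta)j$ and $\Lambda\ge3j+1$, and put $\rho=N^{-2/5}$. If $f_\lambda>0$, any segment from $J$ to the set above passes through a matrix with an eigenvalue $\lambda+i\omega$. Thus $f_\lambda\ge\inf_\omega\min_{|v|=1}|Bv|$.

The proof of (16) did not use stability. Apply it with $N^{\rm s}=0$ and with $3\rho$ in place of $\rho$, and use $\|J\|\le3j$ for $|\omega|>\Omega$. This gives

$$
\Pr(0<f_\lambda<2\rho)\longrightarrow0\qquad\text{uniformly in }\lambda\in[\lambda_0,\Lambda].
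$$

If $\langle f_\lambda\rangle$ were equal to $\rho$, Chebyshev's inequality would make this probability $1-O(N^{-1/5})$. So for large $N$, the mean $\langle f_\lambda\rangle$ never equals $\rho$ on the interval. Since $\langle f_\Lambda\rangle\ge\Lambda-\langle\|J\|\rangle\ge1$, it exceeds $\rho$ throughout. Chebyshev's inequality now gives $f_{\lambda_0}>\rho/2$ with probability $1-O(N^{-1/5})$.
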